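\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ME}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}
\title{\bf The Price of Unknown Layer Identity:\\ A Sharp Threshold for Clustering Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-layer network one seldom knows which layers, or which parts of a layer, are assortative. The usual remedy is to square the adjacency matrices before adding them. We determine exactly what this missing knowledge costs in multi-layer stochastic block models with $L$ layers, a growing number $K$ of communities and growing degrees. Suppose that the signal-to-noise ratio of layer $l$ is only known to be at least $\kappa_l$, and let $\Lambda$ be the spectral radius of the $L$-regular tree with edge weights $\kappa_1,\ldots,\kappa_L$. If $\Lambda>1$, a randomized spectral algorithm recovers all communities exactly, at the same order of cost as randomized clustering of the sum of squares. If $\Lambda<1$, no polynomial of degree $K^{c}$ improves on the trivial estimator in the worst case. For equally strong layers the threshold is $2\sqrt{L-1}\,\kappa=1$. It becomes $L\kappa=1$ when the layers are known to be assortative, whereas the sum of squares has threshold $\sqrt L\,\kappa=1$. With many layers, squaring therefore needs about twice as many edges as necessary.
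\end{abstract}

\section{Introduction}

A multi-layer network records several kinds of relations among the same nodes. When the layers share a community structure, pooling them can reveal communities that no single layer shows. The difficulty is that the layers may express this structure in different ways. One layer links nodes within communities, another links them across communities, and a third does some of each. If the adjacency matrices are simply added, their signals can cancel. \citet{su2025} call this the \emph{layer identity} problem.

The standard answer is due to \citet{leilin}, who square each layer, remove a diagonal bias, and apply spectral clustering to the sum. \citet{su2025} made this method practical for millions of nodes by random sampling and random projection. They chose it partly because of a result of \citet{lzz}. For two communities and a number of layers $L$ polynomial in $n$, that result gives low-degree evidence that efficient algorithms need average degree about $L^{-1/2}$ per layer, which the sum of squares attains up to logarithmic factors. A comparison at this precision does not say whether squaring is the right way to pool layers. Nor does it say what is lost with three or seven layers, as in the data sets of \citet{su2025}.

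Sharp constants are known when the type of each layer is given. For one layer, the benchmark is the Kesten--Stigum threshold \citep{decelle,massoulie,mns,blm}. Matching low-degree lower bounds were proved by \citet{hs} and \citet{sohnwein}, and for a wide range of growing $K$ by \citet{cmsw}. For several layers of known type with common labels, the signal-to-noise ratios add \citep{hlm,manandy}. \citet{ghl} and \citet{li2026} treat layers of known type with correlated labels. To our knowledge, no sharp threshold has been obtained in a setting where ignorance of the layer identity has a cost.

In this paper we find such a threshold. If both $K$ and $L$ are bounded, the unknown block matrices can be searched over a finite grid, so a cost is to be expected only when one of them grows. We fix $L$, let $K$ grow, and allow arbitrary block matrices subject to an eigen-gap condition. Let $\kappa$ be the signal-to-noise ratio of each layer, scaled so that the one-layer threshold is $\kappa=1$. For $L\ge2$ our results read as follows.
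\begin{center}
\begin{tabular}{lc}
\toprule
Setting & Threshold\\
\midrule
All layers known to be assortative & $L\kappa=1$\\
Layer identity unknown & $2\sqrt{L-1}\,\kappa=1$\\
Sum of squared adjacency matrices & $\sqrt L\,\kappa=1$\\
\bottomrule
\end{tabular}
\end{center}
The middle constant is the spectral radius of the $L$-regular tree \citep{kesten}.

We make three contributions. First, we replace the squares by all products of layers whose indices cancel in adjacent pairs. The resulting algorithm recovers every label above the threshold, for every admissible choice of block matrices. Second, we prove a matching lower bound for estimation by polynomials of degree $K^c$. Both results allow unequal layers and partial knowledge of their identity. Third, we locate the exact phase transition of the sum of squares, and find that it is suboptimal for every $L\ge2$.

Section \ref{sec:pre} introduces the model and the threshold. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:thm} states the theorems, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

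\section{Preliminaries}\label{sec:pre}

\emph{Notation:} We write $[n]=\{1,\ldots,n\}$, $\one$ for the all-ones vector, $e_i$ for a standard basis vector, and $\Pi=I_K-\one\one^T/K$. The symbols $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_0$ denote the spectral or Euclidean norm, the Frobenius norm and the number of non-zero entries. The $j$th largest singular value is $\sigma_j(\cdot)$. For matrices, $o(1)$ and $O(1)$ refer to the spectral norm. ``With high probability'' means with probability $1-o(1)$. A \emph{word} is a finite sequence $w=l_1\cdots l_t$ of elements of $[L]$, and $|w|=t$. For objects indexed by layers, a word subscript denotes the ordered product, as in $T_w=T_{l_1}\cdots T_{l_t}$.

In the multi-layer stochastic block model (SBM), the labels $g_1,\ldots,g_n$ are independent and uniform on $[K]$, with membership matrix $\Theta\in\{0,1\}^{n\times K}$. The adjacency matrices $A_l$ are symmetric with zero diagonal. Given the labels,
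\[
A_{l,ij}\sim{\rm Bernoulli}(B_{l,g_ig_j}),\qquad l\in[L],\ i<j,
\]
independently. We parametrize the symmetric block matrices by
\begin{equation}\label{model}
B_l=\rho_l\one\one^T+K\sqrt{v_l/n}\;T_l,\qquad v_l=\rho_l(1-\rho_l),\qquad T_l\one=0 .
\end{equation}
Thus $\rho_l$ is the density of layer $l$, and all communities have the same expected degree. Put
\[
X_l=\frac{A_l-\rho_l(\one\one^T-I)}{\sqrt{nv_l}},\qquad U=\sqrt{K/n}\;\Theta,\qquad W_l=X_l-UT_lU^T .
\]
Given the labels, the off-diagonal entries of $W_l$ are centered. The squared eigenvalues of $T_l$ are the signal-to-noise ratios of layer $l$. For example, if $B_l$ has diagonal entries $a/n$ and other entries $b/n$, with $\rho_l\to0$, they are asymptotic to $(a-b)^2/\{K(a+(K-1)b)\}$. Positive eigenvalues correspond to assortative directions and negative ones to disassortative directions.

The analyst is given $K$, the densities $\rho_l$, and a lower bound $\kappa_l$ on the signal-to-noise ratios of each layer. The analyst is also given a set $\cA\subseteq[L]$ of layers known to be assortative; the main case is $\cA=\emptyset$. The matrices $T_l$ are unknown. Our threshold is expressed through
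\begin{equation}\label{Lambda}
\Lambda=\sum_{l\in\cA}\kappa_l+\min_{t\ge0}\Big\{2t+\sum_{l\notin\cA}\Big(\sqrt{t^2+\kappa_l^2}-t\Big)\Big\}.
\end{equation}

This number is a spectral radius. Let $\Gamma$ be the group with identity $o$, generators $\gamma_1,\ldots,\gamma_L$, and relations $\gamma_l^2=o$ for all $l$ and $\gamma_l=o$ for $l\in\cA$. Each element has a unique \emph{reduced} word, with no letter in $\cA$ and no two equal adjacent letters. The Cayley graph of $\Gamma$ is a tree, apart from loops for $l\in\cA$. Let $\lambda$ be the regular representation on $\ell^2(\Gamma)$, so that $\lambda(\gamma)\delta_{\gamma'}=\delta_{\gamma\gamma'}$. By a formula of \citet{ao}, recalled in Lemma \ref{aux:free},
\[
\Lambda=\|\cK\|_2,\qquad \cK=\sum_{l=1}^L\kappa_l\lambda(\gamma_l).
\]

Finally, the method of \citet{leilin} clusters the top $K$ eigenvectors of
\begin{equation}\label{sos}
M=\sum_{l=1}^L(A_l^2-D_l),
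\end{equation}
where $D_l$ is the diagonal degree matrix of layer $l$.

\section{Randomized spectral clustering with cancelling words}\label{sec:alg}

\subsection{Aggregation}

Suppose for the moment that $T_l^2=\kappa_l\Pi$. Squaring works because $T_lT_l$ does not depend on the identity of the layer. The same is true of $T_1T_2T_2T_1$, of $T_1T_2T_2T_3T_3T_1$, and of every product whose indices cancel in adjacent pairs. We therefore use all the \emph{cancelling words} of an even length $m$,
\[
\cW_m=\{w:\ |w|=m,\ \gamma_w=o\}.
\]
These are the closed walks on the tree. If $\cA=\emptyset$ and $L\ge2$, there are $(2\sqrt{L-1})^{m(1+o(1))}$ of them. A power of the sum of squares contains only $(\sqrt L)^{m}$ words of length $m$. This difference is the source of the gain.

\subsection{Bias-adjustment}

A product of the $X_l$ is biased whenever a layer is used twice in a row. Define non-commutative polynomials by $\phi_\emptyset=1$ and
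\begin{equation}\label{wick}
\phi_{lw}(x)=\begin{cases}x_l\phi_w(x)-\phi_{w'}(x),& w=lw',\\ x_l\phi_w(x),&\text{otherwise.}\end{cases}
\end{equation}
For instance, $\phi_{11}=x_1^2-1$ and $\phi_{1221}=x_1(x_2^2-1)x_1$. These are the Wick polynomials of free probability. They play the role that non-backtracking walks play in sparse graphs. With $\theta_l=\sqrt{\kappa_l}$, the aggregated matrix is
\begin{equation}\label{S}
S_m(X)=\sum_{w\in\cW_m}\theta_w\,\phi_w(X_1,\ldots,X_L).
\end{equation}
Each $\phi_w$ is a product of Chebyshev polynomials, one for each run of equal letters. Transposition therefore reverses $w$, and $S_m(X)$ is symmetric. For $\cA=\emptyset$ and $m=2$ we obtain $\sum_l\kappa_l(X_l^2-I)$, a centered and weighted form of \eqref{sos}.

\subsection{Algorithm}

The leading eigenvectors of \eqref{S} may miss some directions when the spectra of the $T_l$ are uneven. We recover these directions by multiplying by the layers a few more times, on held-out nodes.

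The final steps use the following routine, for a matrix $Y$ with $n$ rows, a node set $I$ and a small constant $c_*>0$.

\paragraph{The routine \texttt{Cluster}$(Y,I)$.} Set to zero every row of $Y$ whose squared norm exceeds $K^2\log n/n$. With the new $Y$, compute $y_i=Y^TX_1e_i$ for $i\in I$. Go through the nodes $i\in I$, and put $i$ in the first existing cluster whose founding node $j$ satisfies
\begin{equation}\label{rule}
\|y_i-y_j\|_2^2\le(2\|Y\|_{\rm F}^2+c_*K)/n .
\end{equation}
If there is none, $i$ founds a new cluster. Stop with failure if more than $K$ clusters arise.

\begin{algorithm}[!htbp]
\small
\caption{Randomized spectral clustering with cancelling words}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{A_l,\rho_l,\kappa_l\}_{l=1}^L$, $\cA$, $K$, and constants $m,r,\varepsilon,c_*$.
\STATE \textbf{Splitting:} Fix a partition $I_0,\ldots,I_{r+1}$ of $[n]$ with $|I_j|=\lfloor\varepsilon n\rfloor$ for $j\ge1$. Let $E_j$ be the diagonal indicator matrix of $I_j$, and let $\alpha=|I_0|/n$.
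\STATE \textbf{Aggregation:} Let $S=S_m(X^0)$, where $X^0_l$ is the $I_0\times I_0$ block of $\alpha^{-1/2}X_l$.
\STATE \textbf{Random projection:} Put $k=mL^mK$ and $q=\lceil\log n\rceil$. Draw an $|I_0|\times2k$ standard Gaussian matrix $\Omega$. Let $Q$ be an orthonormal basis for the range of $S^{2q+1}\Omega$.
\STATE \textbf{Extension:} Let $Y_0$ be $Q$ padded with zero rows. For $j=1,\ldots,r$, set
$Y_j=[\,Y_{j-1},\ E_jX_1Y_{j-1},\ \ldots,\ E_jX_LY_{j-1}\,]$.
\STATE \textbf{Clustering:} Let $\widetilde\Theta$ be the membership matrix given by \texttt{Cluster}$(Y_r,I_{r+1})$, with zero rows outside $I_{r+1}$.
\STATE \textbf{Output:} The membership matrix $\widehat\Theta$ given by \texttt{Cluster}$(\sqrt{K/n}\,\widetilde\Theta,[n])$.
\end{algorithmic}
\end{algorithm}

\paragraph{Time complexity.} The matrix $S$ is never formed. By \eqref{wick}, applying it to a vector takes a bounded number of sparse products and rank-one corrections. The algorithm therefore uses $O(K\log n\sum_l\|A_l\|_0+nK^2)$ arithmetic operations. Under Assumption \ref{as:size} below, the first term dominates. This is the order of the cost in \citet{su2025} at a constant sampling rate, although our constant grows as $\Lambda$ decreases to $1$.

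\section{Consistency and optimality}\label{sec:thm}

We fix $L$, $\cA$, positive constants $\kappa_1,\ldots,\kappa_L$, and a constant $C_0>\max_l\kappa_l$. All other constants may depend on these.

\begin{assumption}[Size and density]\label{as:size}
$\log^2n\lesssim K\lesssim n^{1/7}$, and for each $l$, $n\rho_l\gtrsim K^2\log^2n$ and $\rho_l\le1/2$.
\end{assumption}

\begin{assumption}[Eigen-gap]\label{as:gap}
$\kappa_l\Pi\preceq T_l^2\preceq C_0\Pi$ for each $l$, and $T_l\succeq0$ for $l\in\cA$.
\end{assumption}

Assumption \ref{as:size} allows degrees from polylogarithmic to linear in $n$. Assumption \ref{as:gap} is a layer-wise version of the eigen-gap condition of \citet{leilin} and \citet{su2025}, at the critical scale. It places no restriction on the signs of the eigenvalues outside $\cA$, and the $T_l$ need not commute.

\begin{theorem}\label{thm:upper}
Suppose $\Lambda>1$. There are constants $m,r,\varepsilon,c_*$ such that, uniformly over all models satisfying Assumptions \ref{as:size} and \ref{as:gap}, the output $\widehat\Theta$ of Algorithm \ref{alg} equals $\Theta$ up to a permutation of the columns with probability $1-o(1)$.
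\end{theorem}

For the converse, consider the easier task of estimating whether two nodes share a community. Let
\[
x=\frac{K\,\mathbb I(g_1=g_2)-1}{\sqrt{K-1}} .
\]
This variable has mean $0$ and variance $1$, so the trivial estimator $0$ has mean squared error $1$.

\begin{theorem}\label{thm:lower}
Suppose $\Lambda<1$, Assumption \ref{as:size} holds, and $K$ is odd. There are a constant $c>0$ and a prior on tuples $(T_1,\ldots,T_L)$ satisfying Assumption \ref{as:gap} with the following property. For large $n$, every polynomial $f$ of degree at most $K^c$ in the entries of $A_1,\ldots,A_L$ satisfies
\[
\ME\,\{f(A_1,\ldots,A_L)-x\}^2\ge1-n^{-1/2}.
\]
In particular, each such $f$ has at least this error on some model in the class.
\end{theorem}

The last theorem concerns the sum of squares.

\begin{theorem}\label{thm:sos}
Suppose Assumption \ref{as:size} holds, with $\rho_l=\rho$ and $T_l^2=\kappa\Pi$ for all $l$. Let $\widehat U$ consist of orthonormal eigenvectors for the $K$ largest eigenvalues of the matrix $M$ in \eqref{sos}. If $\sqrt L\,\kappa<1$, then $\|\widehat U^TU\|_{\rm F}^2/K\to0$ in probability. If $\sqrt L\,\kappa>1$, this ratio is bounded away from zero with high probability.
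\end{theorem}

\begin{remark}
By \eqref{Lambda}, $\Lambda=\sum_l\kappa_l$ when at most two layers lie outside $\cA$. When three or more do, $\Lambda<\sum_l\kappa_l$. Two layers of unknown identity thus cost nothing, and the loss begins with the third. For large $L$ it has the order $\sqrt L$ that \citet{lzz} found in their different regime.
\end{remark}

\begin{remark}
Suppose $\rho_l\to0$, and each edge is kept with a constant probability $p$ as in \citet{su2025}. The sampled network follows \eqref{model} with $T_l^2$ multiplied by $p+o(1)$. Since $\Lambda$ is homogeneous of degree one, the critical sampling rate is $p=1/\Lambda$. For equal layers and $\cA=\emptyset$, the sum of squares needs a rate larger by the factor $2\sqrt{1-1/L}$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} is unconditional, but it concerns polynomials and not all efficient algorithms. Failure at degrees well above $\log n$ is the usual evidence of hardness \citep{hs,sw}, and for $K=n^{\Omega(1)}$ we reach degree $n^{\Omega(1)}$. The obstacle is not statistical. Least squares over all partitions estimates $UT_lU^T$ with squared Frobenius error $O(\log K)$ \citep{ktv}, while this matrix has squared norm of order $K$.
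\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:lower} starts from the cumulant bound of \citet{sw}. Its key input is that $\|\sum_lT_l\otimes T_l'\|_2$ can be close to $\Lambda$ for two independent draws from a prior. For unitary matrices this phenomenon was established by \citet{ht}, and we use the quantitative results of \citet{cgv}. A further obstacle is that the unknown matrices couple disjoint cycles of the network, so disconnected graphs have non-zero cumulants. We handle this by tilting the prior until its short traces are almost constant, in a way that preserves concentration of measure.
\end{remark}

\section{Conclusion}\label{sec:con}

We showed that, with many communities, layers of unknown identity combine through the spectral radius of a weighted tree. A randomized spectral algorithm recovers all labels when this radius exceeds one, and low-degree polynomials fail when it is below one. The sum of squares is the first member of our family of aggregated matrices, and longer words save up to half of the edges. Our proofs do not cover bounded degrees, a number of layers growing with $n$, or $K$ larger than order $n^{1/7}$. We have also not studied how much of the gain is realized by short words on networks of moderate size.

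\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}

Appendix \ref{app:tech} contains the technical lemmas, and Appendix \ref{app:main} proves the theorems. Appendix \ref{app:aux} states the results that we quote.

Under Assumptions \ref{as:size} and \ref{as:gap}, every entry of $B_l$ equals $\rho_l(1+O(1/\log n))$. Hence, uniformly in $l,a,b$,
\begin{equation}\label{flat}
B_{l,ab}(1-B_{l,ab})=(1+o(1))v_l .
\end{equation}
Given the labels, the off-diagonal entries of $W_l$ therefore have variance $(1+o(1))/n$. They are bounded by $b_n=\max_l(nv_l)^{-1/2}=O(1/(K\log n))$. The diagonal of $W_l$ is deterministic and $O(K/n)$.

Except in the lower bound, we condition on labels for which each community has $(1+o(1))|I_j|/K$ nodes in each $I_j$. By the Chernoff bound this holds with high probability. It gives $U^TU=I+o(1)$ and $U^TE_jU=\varepsilon I+o(1)$ for $j\ge1$.

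\subsection{Technical lemmas}\label{app:tech}

On the Hilbert space with an orthonormal basis $(\mathsf e_w)$ indexed by all words, let $\mathsf a_l\mathsf e_w=\mathsf e_{lw}$ and $s_l=\mathsf a_l+\mathsf a_l^*$. The $s_l$ are free semicircular variables for the trace $\tau(\cdot)=\langle\mathsf e_\emptyset,\cdot\,\mathsf e_\emptyset\rangle$. The moment $\tau(s_w)$ counts the non-crossing pairings of the positions of $w$ that join equal letters.

\begin{lemma}\label{lem:noise}
For each fixed non-commutative polynomial $f$, with high probability,
\begin{gather*}
\|f(W)\|_2\le\|f(s)\|_2+o(1),\qquad n^{-1}\tr f(W)=\tau(f(s))+o(1),\\
U^Tf(W)U=\tau(f(s))I+o(1).
\end{gather*}
\end{lemma}

\emph{Proof.} The diagonals of the $W_l$ are $o(1)$ and may be deleted. The first two claims then follow from Lemma \ref{aux:bvh}, since $b_n=O(\log^{-3}n)$.

For the third claim, take $f(W)=W_w$ and expand its entries over walks. Here an edge means a pair of nodes together with a layer. Only walks that use each of their edges at least twice contribute to $\ME W_w$. Also, $\ME|W_{l,ij}|^a\le2b_n^{a-2}/n$ for $a\ge2$.

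A walk with $V$ nodes and $E$ distinct edges has $V\le E+1$. There are boundedly many shapes of walks, and at most $n^{V-1}$ walks of each shape with a given first or last node. Shapes with $V\le E$, or with an edge used three or more times, thus add $o(1)$ to every absolute row and column sum. The remaining shapes traverse a tree with each edge used twice. They are closed, there are $\tau(s_w)$ of them, and each adds $1+o(1)$ to every diagonal entry. Hence $\ME W_w=\tau(s_w)I+o(1)$.

The variance of an entry of $U^TW_wU$ is a sum over pairs of walks that share an edge and together use each edge at least twice. Their union is connected, so each shape contributes $O((K/n)^2n^{V-E})=O(K^2/n)$. Therefore $\ME\|U^T(W_w-\ME W_w)U\|_{\rm F}^2=O(K^4/n)=o(1)$. \QEDA

\medskip
For an even $m$, define
\[
\cM=\sum_{w\in\cW_m}\theta_wT_w,\qquad \beta=(m+1)\Lambda^{m/2},\qquad k=mL^mK .
\]

\begin{lemma}\label{lem:agg}
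With high probability, $\|S_m(X)\|_2=O(1)$, $\sigma_{k+1}(S_m(X))\le\beta+o(1)$, and $U^TS_m(X)U=\cM+o(1)$.
\end{lemma}

\emph{Proof.} The first claim holds because $\|X_l\|_2=O(1)$.

For the second, expand $X_l=W_l+UT_lU^T$. The range of $S_m(X)-S_m(W)$ lies in the span of the columns of the matrices $W_uU$ with $|u|<m$. This span has dimension at most $k$. By Lemma \ref{lem:noise}, it suffices to show $\|S_m(s)\|_2\le\beta$. This is an inequality of \citet{bozejko}, whose short proof we recall. From \eqref{wick} and $\mathsf a_l^*\mathsf a_{l'}=\mathbb I(l=l')$, induction gives
\[
\phi_{l_1\cdots l_m}(s)=\sum_{j=0}^m\mathsf a_{l_1}\cdots\mathsf a_{l_j}\mathsf a_{l_{j+1}}^*\cdots\mathsf a_{l_m}^* .
\]
The operators $\mathsf a_u$ with $|u|=j$ are isometries with orthogonal ranges. So for each $j$, the corresponding part of $S_m(s)$ has norm at most the Euclidean norm of the coefficients. That norm is
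\[
\Big(\sum_{w\in\cW_m}\kappa_w\Big)^{1/2}=\langle\delta_o,\cK^m\delta_o\rangle^{1/2}\le\Lambda^{m/2}.
\]

The formula for $\phi_w(s)$ also shows that $\tau(\phi_u(s))=0$ for $u\ne\emptyset$. Hence $U^T\phi_u(W)U=\mathbb I(u=\emptyset)I+o(1)$. We claim that
\begin{equation}\label{expand}
\phi_w(X)U=\sum_{w=uv}\phi_u(W)UT_v+o(1).
\end{equation}
This is clear for $w=\emptyset$. If it holds for $w$ and all shorter words, then
\[
X_l\phi_w(X)U=UT_{lw}+\sum_{w=uv}W_l\phi_u(W)UT_v+o(1).
\]
By \eqref{wick}, $W_l\phi_u(W)$ equals $\phi_{lu}(W)$, plus $\phi_{u'}(W)$ if $u=lu'$. The extra terms occur only if $w=lw'$, and they then add up to $\phi_{w'}(X)U+o(1)$. Subtracting them gives \eqref{expand} for $lw$. Multiplying \eqref{expand} by $U^T$ yields $U^T\phi_w(X)U=T_w+o(1)$, which proves the last claim. \QEDA

\begin{lemma}\label{lem:signal}
If $\Lambda>1$, there are a constant $r$ and an even constant $m$ with the following property. Under Assumption \ref{as:gap}, for every unit vector $\xi\perp\one$, there is a word $w$ with $|w|\le r$ such that $\eta=T_w\xi/\|T_w\xi\|_2$ satisfies $\eta^T\cM\eta\ge4\beta$.
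\end{lemma}

\emph{Proof.} Fix $\Lambda_0\in(\sqrt\Lambda,\Lambda)$. The operator $\cK$ is symmetric with non-negative entries. So there are an $r$ and a non-negative unit vector $\psi$, supported on the ball $\mathcal B$ of radius $r$ around $o$, with $\langle\psi,\cK\psi\rangle\ge\Lambda_0$.

For $\gamma\in\Gamma$ with reduced word $w$, put $\xi_\gamma=T_w\xi/\|T_w\xi\|_2$. Then
\[
\langle\xi_{\gamma_l\gamma},T_l\xi_\gamma\rangle\ge\theta_l\qquad\text{for all }l,\gamma .
\]
If $l\in\cA$, this holds because $T_l\succeq\theta_l\Pi$. If $lw$ is reduced, the left side is $\|T_l\xi_\gamma\|_2\ge\theta_l$. Otherwise $w$ begins with $l$, and we exchange the roles of $\gamma$ and $\gamma_l\gamma$ using the symmetry of $T_l$.

Let $\mathcal X=\sum_l\theta_lT_l\otimes\lambda(\gamma_l)$ and $\Psi=\sum_\gamma\psi(\gamma)\,\xi_\gamma\otimes\delta_\gamma$. Then $\Psi$ is a unit vector, and $\langle\Psi,\mathcal X\Psi\rangle\ge\langle\psi,\cK\psi\rangle\ge\Lambda_0$. Every diagonal block of $\mathcal X^m$ equals $\cM$. By Jensen's inequality and the triangle inequality,
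\[
\Lambda_0^{m/2}\le\|\mathcal X^{m/2}\Psi\|_2\le\sum_{\gamma}\psi(\gamma)\,(\xi_\gamma^T\cM\xi_\gamma)^{1/2}\le|\mathcal B|^{1/2}\max_{\gamma\in\mathcal B}(\xi_\gamma^T\cM\xi_\gamma)^{1/2}.
\]
Since $\Lambda_0>\sqrt\Lambda$, we can choose an even $m$ with $\Lambda_0^m\ge4|\mathcal B|(m+1)\Lambda^{m/2}$. \QEDA

\begin{lemma}\label{lem:cluster}
Suppose that, given the labels, $Y$ is independent of all edge variables with an endpoint in $I$. Suppose also that, with high probability, $Y$ has $O(K)$ columns, $\|Y\|_2=O(1)$, and $\|Y^TU\xi\|_2\ge c_1\|\xi\|_2$ for all $\xi\perp\one$. If $0<c_*\le c_1^2\kappa_1$, then \texttt{Cluster}$(Y,I)$ returns the true partition of $I$ with high probability.
\end{lemma}

\emph{Proof.} Condition on such a $Y$. Since $\|Y\|_{\rm F}^2=O(K)$, only $O(n/(K\log n))$ rows are set to zero. The corresponding rows of $U$ form a matrix of Frobenius norm $o(1)$, so $Y^TU$ changes by $o(1)$. From now on $Y$ denotes the truncated matrix.

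For distinct $i,j\in I$, write $y_i-y_j=\Delta+z$, where
\[
\Delta=\sqrt{K/n}\;Y^TUT_1(e_{g_i}-e_{g_j}),\qquad z=Y^TW_1(e_i-e_j).
\]
If $g_i=g_j$, then $\Delta=0$. Otherwise, $(2c_1^2\kappa_1-o(1))K/n\le\|\Delta\|_2^2=O(K/n)$.

The diagonal of $W_1$ changes $z$ by $O(K/n)=o(\sqrt{K/n})$, and we ignore it. Then $z$ is a sum of independent centered vectors, each of norm $O(b_nK\sqrt{\log n/n})=O((n\log n)^{-1/2})$. Its covariance is $O(1/n)$, and $\ME\|z\|_2^2=2\|Y\|_{\rm F}^2/n+o(K/n)$.

Recall that $K\gtrsim\log^2n$. Integrating the tail bound of Lemma \ref{aux:tal} gives ${\rm Var}(\|z\|_2)=o(K/n)$. The same bound with $t=3\log n$ then gives $\|z\|_2^2=\ME\|z\|_2^2+o(K/n)$ with probability $1-O(n^{-3})$. By Bernstein's inequality, $|\langle\Delta,z\rangle|=O(\|\Delta\|_2\sqrt{\log n/n})=o(K/n)$ with the same probability. Hence, simultaneously for all pairs,
\[
\|y_i-y_j\|_2^2=2\|Y\|_{\rm F}^2/n+\|\Delta\|_2^2+o(K/n).
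\]
So \eqref{rule} holds exactly when $g_i=g_j$. \QEDA

\medskip
The next lemma constructs the prior for Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:prior}
Let $\Lambda<\Lambda_2<1$. There is a constant $\delta\in(0,0.1]$ such that the following holds for all large odd $K$. There are a prior $\pi$ on tuples $T$ satisfying Assumption \ref{as:gap} with $T_l^2=\kappa_l\Pi$, and numbers $\mu_w$ with $|\mu_w|\le K\theta_w$. Put
\[
c_t(T)=(\tr T_w-\mu_w)_{|w|=t},\qquad \cT=\sum_lT_l\otimes T_l',
\]
where $T$ and $T'$ are independent draws from $\pi$. Then, with probability at least $1-\exp(-K^\delta/2)$,
\begin{equation}\label{good}
\|\cT\|_2\le\Lambda_2\qquad\text{and}\qquad|\langle c_t(T),c_t(T')\rangle|\le K^{-\delta}\Lambda_2^t\quad\text{for all }t\ge1 .
\end{equation}
\end{lemma}

\emph{Proof.} Write $K-1=2h$, and identify $\one^\perp$ isometrically with $\mathbb R^{2h}$. For $O\in SO(h)^L$, define
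\[
R_l=\begin{pmatrix}0&O_l\\O_l^T&0\end{pmatrix}\ \ (l\notin\cA),\qquad R_l=I_{2h}\ \ (l\in\cA),\qquad T_l=\theta_lR_l,
\]
with $T_l\one=0$. The $R_l$ satisfy the relations of $\Gamma$, so they define an orthogonal representation $\gamma\mapsto R_\gamma$. Fix $\Lambda_1\in(\Lambda,\Lambda_2)$, and set
\[
t_0=\Big\lfloor\frac{\log K}{10\log(L+1)}\Big\rfloor,\qquad t_1=t_0+\Big\lceil\frac{3\log K}{\log(\Lambda_2/\Lambda_1)}\Big\rceil .
\]
Choose $\delta\in(0,0.1]$ such that $(\Lambda/\Lambda_2)^t\le K^{-3\delta}$ for all $t>t_0$.

\emph{Step 1: the tilt.} There are $N_0\le K^{0.1}$ non-empty words of length at most $t_0$. Let $\omega(O)\in[-K,K]^{N_0}$ list the traces $\tr R_w$ of these words. Divide $[-K,K]^{N_0}$ into cubes of side $1/K$. Under Haar measure, $\omega(O)$ falls in one of these cubes with probability at least $(2K^2)^{-N_0}$. Let $\omega^*$ be its center, and put
\[
V(O)=\big(1+K^{1.6}\|\omega(O)-\omega^*\|_2^2\big)^{1/2}.
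\]
Let $\pi$ have density proportional to $e^{-V}$ with respect to Haar measure. Since $V\le2$ on the chosen cube, for large $K$,
\begin{equation}\label{density}
\frac{d\pi}{d\,{\rm Haar}}\le\exp(K^{0.2}-V).
\end{equation}

Give $SO(h)^L$ the Frobenius metric. A unit-speed geodesic has the form $O_le^{sH_l}$, with $H_l$ skew-symmetric and $\sum_l\|H_l\|_{\rm F}^2=1$. Along it, $\|\dot R_l\|_{\rm F}\le\sqrt2$, and $\ddot R_l$ has nuclear norm at most $2$. So the second derivative of $\tr R_w$ is at most $2|w|^2$ in absolute value. As $V$ is a convex $K^{0.8}$-Lipschitz function of $\omega$, its second derivative is at least $-2K^{0.8}N_0^{1/2}t_0^2=-o(K)$. Lemma \ref{aux:be} now gives, for every smooth $F$ and every $\nu\ge2$,
\begin{equation}\label{poincare}
\|F-\ME_\pi F\|_{L^\nu(\pi)}\le C\sqrt{\nu/K}\;\big\||\nabla F|\big\|_{L^\nu(\pi)} .
\end{equation}

\emph{Step 2: operator norms.} Let $a_\gamma$ be deterministic square matrices of dimension at most $2h$, indexed by group elements of length at most $t_1$. Each $R_\gamma$ is a polynomial in the $O_l$ and $O_l^T$ with $2\times2$ coefficients. Passing from $O(h)^L$ to $SO(h)^L$ multiplies probabilities by at most $2^L$. Hence Lemmas \ref{aux:cgv} and \ref{aux:free}(i), together with \eqref{density}, show that for each fixed $\epsilon>0$,
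\begin{equation}\label{strong}
\pi\Big(\Big\|\sum_\gamma a_\gamma\otimes R_\gamma\Big\|_2>(1+\epsilon)\Big\|\sum_\gamma a_\gamma\otimes\lambda(\gamma)\Big\|_2\Big)\le e^{-K^{0.4}} .
\end{equation}
Condition on $T'$, and apply this to $\sum_l\kappa_lR'_l\otimes R_l$. By Lemma \ref{aux:free}(ii), the comparison norm is $\Lambda$. Thus $\|\cT\|_2\le\Lambda_1$ except with probability $e^{-K^{0.4}}$.

\emph{Step 3: short and long words.} For $|w|\le t_0$, take $\mu_w=\theta_w\omega^*_w$. By \eqref{density}, both draws satisfy $\|\omega-\omega^*\|_2\le K^{-0.3}$ except with probability $e^{-K^{0.4}}$. Since $\kappa_l\le\Lambda$, the inner product in \eqref{good} is then at most $K^{-0.6}\Lambda^t$ in absolute value for $t\le t_0$.

For $|w|>t_1$, take $\mu_w=0$. The inner product is then $\tr\cT^t$. On the event of Step 2, its absolute value is at most $K^2\Lambda_1^t\le K^{-1}\Lambda_2^t$.

\emph{Step 4: intermediate words.} For $t_0<|w|\le t_1$, take $\mu_w=\ME_\pi\tr T_w$. Put $\chi_\gamma=\tr R_\gamma-\ME_\pi\tr R_\gamma$. Call $\gamma$ \emph{cyclically reduced} if its reduced word has length at most one, or has different first and last letters.

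Let $a$ be a deterministic real vector supported on cyclically reduced elements of length at most $t_1$. We claim that, for $\nu=K^\delta$,
\begin{equation}\label{linear}
\Big\|\sum_\gamma a_\gamma\chi_\gamma\Big\|_{L^\nu(\pi)}\le C\sqrt\nu\,t_1^3\,\|a\|_2 .
\end{equation}
The derivative of $F=\sum_\gamma a_\gamma\tr R_\gamma$ along a geodesic is $\sum_{l}\sum_{0\le j<t_1}\tr(\dot R_lP_{l,j})$. Here
\[
P_{l,j}=\sum a_\gamma R_{vu},
\]
where the sum is over the $\gamma$ with reduced word $ulv$ and $|u|=j$. Because $\gamma$ is cyclically reduced, the word $vu$ is reduced, and it determines $\gamma$ given $l$ and $j$. By \eqref{strong} and Lemma \ref{aux:free}(iii), $\|P_{l,j}\|_2\le2(t_1+1)^2\|a\|_2$ except with probability $e^{-K^{0.4}}$. We always have $\|P_{l,j}\|_2\le\sum_\gamma|a_\gamma|\le K^{C}\|a\|_2$. So the $L^\nu$ norm of $\|P_{l,j}\|_2$ is $O(t_1^2\|a\|_2)$. Since $|\nabla F|\le\sqrt{2K}\sum_{l,j}\|P_{l,j}\|_2$, the claim follows from \eqref{poincare}.

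Next, every word $w$ has a cyclic rotation that represents a cyclically reduced element. To see this, write $\gamma_w=\gamma'\gamma''(\gamma')^{-1}$ without cancellation, with $\gamma''$ cyclically reduced. The prefixes of $w$ trace a walk on the tree from $o$ to $\gamma_w$, and this walk must visit $\gamma'$. Rotating $w$ at that point gives a word that represents $\gamma''$.

Choose one such rotation for each word of length $t$. Let $q_t(\gamma)$ be the total weight $\kappa_w$ of the words whose chosen rotation represents $\gamma$. Rotation preserves $\kappa_w$, and each word is a rotation of at most $t$ words. Hence $0\le q_t\le t\,\cK^t\delta_o$ entrywise, and $\|q_t\|_2\le t\Lambda^t$. Rotation also preserves traces, so
\[
\langle c_t(T),c_t(T')\rangle=\sum_\gamma q_t(\gamma)\chi_\gamma\chi'_\gamma ,
\]
where $\chi'$ refers to $T'$. Apply \eqref{linear} conditionally on $T'$, with $a_\gamma=q_t(\gamma)\chi'_\gamma$. Then use Minkowski's inequality in $L^{\nu/2}$, and \eqref{linear} for each single $\chi'_\gamma$. This gives
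\[
\|\langle c_t(T),c_t(T')\rangle\|_{L^\nu}\le C\nu\,t_1^7\Lambda^t\le CK^{-2\delta}t_1^7\Lambda_2^t .
\]
By Markov's inequality, the bound in \eqref{good} fails for this $t$ with probability at most $e^{-\nu}$. A union bound over $t\le t_1$ and the events of Steps 2 and 3 completes the proof. \QEDA

\subsection{Proofs of the main theorems}\label{app:main}

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Take $r$ and $m$ from Lemma \ref{lem:signal}, and take $\varepsilon\in(0,1)$ so small that $\alpha^{m/2}\ge3/4$. The statements below hold with high probability along any sequence of admissible models, which gives the uniformity.

The network on $I_0$ follows \eqref{model} with $\alpha^{1/2}T_l$ in place of $T_l$. Its normalized layers are the $X^0_l$. Its normalized membership matrix $U_0$ consists of the rows of $\alpha^{-1/2}U$ in $I_0$. Lemma \ref{lem:agg} does not use the lower bound on $T_l^2$, so it applies to this network. With Lemma \ref{aux:hmt}, it gives
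\[
\|S\|_2=O(1),\qquad\|(I-QQ^T)S\|_2\le2\beta+o(1),\qquad U_0^TSU_0=\alpha^{m/2}\cM+o(1).
\]
Given a unit vector $\xi\perp\one$, take $w$ and $\eta$ from Lemma \ref{lem:signal}, and put $y=U_0\eta$. Then $\|y\|_2=1+o(1)$, and
\[
3\beta-o(1)\le y^TSy\le\|Q^Ty\|_2\|S\|_2\|y\|_2+2\beta+o(1).
\]
So $\|Q^Ty\|_2$ is bounded away from zero. Since $\|T_w\xi\|_2\ge\theta_w$, there is a constant $c_2>0$ such that
\begin{equation}\label{seen}
\max_{|w|\le r}\|Y_0^TUT_w\xi\|_2\ge c_2\qquad\text{for all unit }\xi\perp\one .
\end{equation}

Each $Y_j$ has $O(K)$ columns and norm $O(1)$. Its rows vanish outside $I_0\cup\cdots\cup I_j$, and it depends only on $\Omega$ and the edges within this set. Hence, given $Y_{j-1}$,
\[
\ME\|U^TE_jW_lY_{j-1}\|_{\rm F}^2\le\frac2n\|U\|_{\rm F}^2\|Y_{j-1}\|_{\rm F}^2=O(K^2/n)=o(1).
\]
It follows that $U^TE_jX_lY_{j-1}=\varepsilon T_lU^TY_{j-1}+o(1)$. By induction, $Y_r^TU$ contains the block $\varepsilon^{|w|}Y_0^TUT_w+o(1)$ for every word with $|w|\le r$. By \eqref{seen}, $\|Y_r^TU\xi\|_2\ge\varepsilon^rc_2/2$ for all unit $\xi\perp\one$.

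For $c_*$ small enough, Lemma \ref{lem:cluster} shows that $I_{r+1}$ is clustered exactly. On this event, $\sqrt{K/n}\,\widetilde\Theta$ equals $E_{r+1}U$ up to a column permutation, which does not affect \texttt{Cluster}. The matrix $E_{r+1}U$ depends only on the labels, and $U^TE_{r+1}U=\varepsilon I+o(1)$. Lemma \ref{lem:cluster} with $Y=E_{r+1}U$ and $I=[n]$ finishes the proof. \QEDA

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Fix $\Lambda<\Lambda_2<\Lambda_3<1$. Draw $T$ from the prior of Lemma \ref{lem:prior}, independently of the labels, and let $D=\lfloor K^{\delta/3}\rfloor$. We prove the theorem with $c=\delta/3$.

\emph{Step 1: reduction to cumulants.} The bound in this step is that of \citet{sw}; we include a proof because the densities differ between layers. Index the observations by $e=(l,\{i,j\})$, and put
\[
P_e=B_{l,g_ig_j}=\rho_l+\sqrt{v_l/n}\,Z_e,\qquad Z_e=KT_{l,g_ig_j}.
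\]
For a set $J$ of indices, let $\mathsf k_J=\cum(x,(P_e)_{e\in J})$ be the joint cumulant. Define
\[
\zeta=\sum_{|J|\le D}\mathsf k_J\prod_{e\in J}\frac{A_e-P_e}{P_e(1-P_e)} .
\]
For $|J'|\le D$, conditional independence and the moment--cumulant formula give
\[
\ME\Big[\zeta\prod_{e\in J'}A_e\Big]=\sum_{J\subseteq J'}\mathsf k_J\,\ME\prod_{e\in J'\setminus J}P_e=\ME\Big[x\prod_{e\in J'}P_e\Big]=\ME\Big[x\prod_{e\in J'}A_e\Big].
\]
The $A_e$ are binary, so $\ME[fx]=\ME[f\zeta]$ for every $f$ of degree at most $D$. Hence $\ME(f-x)^2=\ME(f-\zeta)^2+1-\ME\zeta^2\ge1-\ME\zeta^2$.

Group the sets $J$ by their underlying multigraph $H$ on $[n]$, which has $|H|=|J|$ edges. For an edge $ij$, let $\mathbf Z_{ij}=(KT_{l,g_ig_j})_{l\in[L]}$. Let $\mathsf C(H)\in(\mathbb R^L)^{\otimes|H|}$ be the joint cumulant tensor of $x$ and the vectors $\mathbf Z_{ij}$ over the edges of $H$. The terms of $\zeta$ are orthogonal. Cumulants of order at least two are multilinear and unchanged by shifts. So \eqref{flat} gives, for large $n$,
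\begin{equation}\label{sumH}
\ME\zeta^2\le\sum_{H:\,|H|\le D}\Big(\frac{\Lambda_3}{\Lambda_2\,n}\Big)^{|H|}\|\mathsf C(H)\|^2,
\end{equation}
where tensors carry the Euclidean norm.

\emph{Step 2: one cumulant.} Add to $H$ an edge $\star$ between nodes $1$ and $2$, carrying the variable $x$, and call the result $H^\star$. The cumulant is a sum over partitions of the edges of $H^\star$. A partition with $d$ blocks contributes $(-1)^{d-1}(d-1)!$ times the tensor product of the moments of its blocks.

If a block has a node of degree one, its moment vanishes on averaging over the label of that node. This uses $T_l\one=0$ and $\ME[x\mid g_1]=\ME[x\mid g_2]=0$. We may therefore assume that $H^\star$ has no node of degree one.

Call $1$, $2$ and all nodes of degree at least three \emph{branch nodes}. The edges of $H^\star$ split into \emph{pieces} of three kinds:
\begin{itemize}
\item the edge $\star$;
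\item $a\ge1$ paths, possibly closed, whose ends are branch nodes and whose interior nodes are not;
\item $b\ge0$ cycles that are components with no branch node.
\end{itemize}
A partition that splits a piece creates a node of degree one in some block. So $\mathsf C(H)$ is the joint cumulant of the $1+a+b$ tensor products attached to the pieces.

The interiors of the pieces are disjoint. We may thus average each piece over its interior labels without changing any joint moment of distinct pieces. A path of length $t$ from $i$ to $j$ becomes $(K(T_w)_{g_ig_j})_{|w|=t}$. A cycle of length $t$ becomes $(\tr T_w)_{|w|=t}$, which we may shift to $c_t(T)$. Denote the resulting variable of a piece $p$ by $V_p$.

For a set $\mathcal F$ of pieces and an independent copy $(T',g')$,
\[
\Big\|\ME\bigotimes_{p\in\mathcal F}V_p\Big\|^2=\ME\prod_{p\in\mathcal F}\langle V_p,V_p'\rangle .
\]
For a path of length $t$, $\langle V_p,V_p'\rangle$ is $K^2$ times an entry of $\cT^t$. On the event \eqref{good}, we therefore have $|\langle V_p,V'_p\rangle|\le\beta_p$, where
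\[
\beta_p=K\ \text{ for }\star,\qquad\beta_p=K^2\Lambda_2^t\ \text{ for a path},\qquad\beta_p=K^{-\delta}\Lambda_2^t\ \text{ for a cycle}.
\]
Off this event, the factor of a path or cycle is at most $4K^2L^t$, because $\kappa_l<1$. The product is then at most $(CK^3)^D\prod_p\beta_p$. Since $(CK^3)^D\exp(-K^\delta/2)\le1$, the expectation is at most $2\prod_{p\in\mathcal F}\beta_p$.

For $N$ pieces, the sum of $(d-1)!$ over all partitions is at most $N^N$. Here $N=1+a+b\le2D$. The triangle inequality gives
\begin{equation}\label{onecum}
\|\mathsf C(H)\|^2\le(8D^2)^{1+a+b}\,K^{1+2a-\delta b}\,\Lambda_2^{|H|}.
\end{equation}

\emph{Step 3: summation.} Let $v$ be the number of branch nodes other than $1$ and $2$. Nodes $1$ and $2$ each meet an edge of $H$. Counting path ends gives $2a\ge3v+2$.

The branch nodes can be chosen in at most $n^v$ ways. A path of length $t$ can then be chosen in at most $(v+2)^2n^{t-1}\le4D^2n^{t-1}$ ways, and a cycle of length $t$ in at most $n^t$ ways. Insert \eqref{onecum} into \eqref{sumH}, and sum over the lengths using $\sum_t\Lambda_3^t<\infty$. We obtain
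\begin{align*}
\ME\zeta^2&\le8D^2K\sum_{a\ge1}\ \sum_{0\le v\le(2a-2)/3}n^v\Big(\frac{CD^4K^2}{n}\Big)^{a}\ \sum_{b\ge0}\big(CD^2K^{-\delta}\big)^b\\
&\lesssim\frac{D^2K}{n^{2/3}}\sum_{a\ge1}\Big(\frac{CD^4K^2}{n^{1/3}}\Big)^a ,
\end{align*}
where we used $D^2K^{-\delta}\to0$. Finally, $D\le K^{1/30}$ and $K\lesssim n^{1/7}$. Hence $D^4K^2=o(n^{1/3})$ and $D^2K=o(n^{1/6})$, so $\ME\zeta^2=o(n^{-1/2})$. \QEDA

\subsubsection*{Proof of Theorem \ref{thm:sos}}

With high probability all degrees are $(1+o(1))n\rho$. Rescaling $M$ and adding a multiple of $I$ therefore gives a matrix
\[
M'=\sum_lX_l^2+(y\one^T+\one y^T)+o(1)
\]
for some vector $y$, with the same ordered eigenvectors. Put $N=\sum_lW_l^2$ and $F=\sum_lW_lUT_l$. Then
\begin{equation}\label{pert}
\sum_lX_l^2=N+FU^T+UF^T+L\kappa\,U\Pi U^T+o(1).
\end{equation}

The variable $\sum_ls_l^2$ has the free Poisson law of rate $L$ \citep{ns}. Its upper edge is $z_+=(1+\sqrt L)^2$, and its Cauchy transform $G$ satisfies
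\[
zG^2+(L-1)G=zG-1 .
\]
On $[z_+,\infty)$, the function $zG(z)-1$ decreases from $\sqrt L$ to $0$.

Fix a non-real $z$ of large modulus, and let $\mathcal R=(z-N)^{-1}$. Expand $\mathcal R$ in a Neumann series and apply Lemma \ref{lem:noise}. Since $\tau$ is invariant under a change of sign of any $s_l$,
\[
U^T\mathcal RU=GI+o(1),\qquad U^T\mathcal RF=o(1),\qquad F^T\mathcal RF=\kappa(zG-1)\Pi+o(1).
\]
Let $\mathcal R'=(z-\sum_lX_l^2)^{-1}$, $H_1=\Pi U^T\mathcal R'U\Pi$ and $H_2=F^T\mathcal R'U\Pi$. The resolvent identity and \eqref{pert} give
\[
H_1=G(\Pi+H_2+L\kappa H_1)+o(1),\qquad H_2=\kappa(zG-1)H_1+o(1).
\]
Solving, and using the equation for $G$, we find
\[
H_1=\widetilde G(z)\Pi+o(1),\qquad\widetilde G(z)=\frac{G(z)}{1-\kappa(zG(z)-1)} .
\]

Let $\mu_n$ be the probability measure that puts mass $\|U^Tu\|_2^2/K$ at the eigenvalue of each vector $u$ in an orthonormal eigenbasis of $M'$. Its Cauchy transform is $K^{-1}\tr U^T(z-M')^{-1}U$. The rank-two term in $M'$ and the projection $\Pi$ each change this by $O(1/K)$. So $\mu_n$ converges weakly in probability to the measure $\mu$ with transform $\widetilde G$.

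Suppose $\sqrt L\kappa<1$. Then $\widetilde G$ is real-analytic and bounded on $(z_+,\infty)$, so $\mu([z_+,\infty))=0$. Up to $o(1)$, $M'$ differs from $N$ by a matrix of rank $O(K)=o(n)$. By Lemma \ref{lem:noise}, its $K$th largest eigenvalue is thus at least $z_+-o(1)$. Hence the mass $\|\widehat U^TU\|_{\rm F}^2/K$ tends to zero.

Suppose $\sqrt L\kappa>1$. Then $\widetilde G$ has a pole above $z_+$, which is an atom of $\mu$. On the orthogonal complement of the columns of $U$, the quadratic forms of $M'$ and $N$ agree up to $o(1)$. So at most $K$ eigenvalues of $M'$ exceed $z_++o(1)$, and $\widehat U$ captures the mass of this atom. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}

Let $\mathsf u_1,\ldots,\mathsf u_L$ be the generators of the free group $\mathbb F_L$ in its regular representation.

\begin{lemma}\label{aux:free}
Put $\mathsf r_l=\left(\begin{smallmatrix}0&\mathsf u_l\\\mathsf u_l^*&0\end{smallmatrix}\right)$ for $l\notin\cA$, and $\mathsf r_l=I$ for $l\in\cA$.
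\begin{enumerate}
\item[(i)] The representation $\gamma_l\mapsto\mathsf r_l$ is a direct sum of copies of $\lambda$.
\item[(ii)] For every orthogonal representation $R$ of $\Gamma$, $\|\sum_l\kappa_lR_l\otimes\lambda(\gamma_l)\|_2=\|\cK\|_2=\Lambda$.
\item[(iii)] If the scalars $a_\gamma$ vanish on elements of length above $t$, then $\|\sum_\gamma a_\gamma\lambda(\gamma)\|_2\le(t+1)^2\|a\|_2$.
\end{enumerate}
\end{lemma}

\emph{Proof.} The $\mathsf r_l$ permute a basis indexed by two copies of $\mathbb F_L$. A reduced word of odd length exchanges the copies. One of positive even length acts on each copy by a non-trivial element of $\mathbb F_L$. So $\Gamma$ acts freely, which gives (i).

In (ii), the unitary map $\xi\otimes\delta_\gamma\mapsto R_\gamma\xi\otimes\delta_\gamma$ gives the first equality; this is Fell's absorption principle. By (i), $\|\cK\|_2=\sum_{l\in\cA}\kappa_l+\|\sum_{l\notin\cA}\kappa_l\mathsf u_l\|_2$. The last norm equals the minimum in \eqref{Lambda} by \citet{ao}.

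For (iii), \citet{haagerup} showed that a linear combination of reduced words of length $j$ in $\mathbb F_L$ has norm at most $j+1$ times the Euclidean norm of its coefficients. Apply this to the two non-zero blocks of the length-$j$ part of $\sum_\gamma a_\gamma\mathsf r_\gamma$, and sum over $j\le t$. \QEDA

\begin{lemma}[Special case of \citet{bvh}]\label{aux:bvh}
Let $W_1,\ldots,W_L$ be independent symmetric $n\times n$ matrices with zero diagonal. Suppose their entries above the diagonal are independent, centered, bounded by $o(\log^{-2}n)$, and of variance $(1+o(1))/n$, uniformly. Then for every fixed polynomial $f$, $\|f(W)\|_2\to\|f(s)\|_2$ and $n^{-1}\tr f(W)\to\tau(f(s))$ in probability.
\end{lemma}

\begin{lemma}[Weak form of the bound for Haar matrices in \citet{cgv}]\label{aux:cgv}
Fix $L$, $C$ and $\epsilon>0$, and let $O_1,\ldots,O_L$ be independent Haar elements of $O(h)$. For large $h$, every non-commutative polynomial $P$ of degree at most $C\log h$, with matrix coefficients of dimension at most $Ch$, satisfies
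\[
\mathbb P\big(\|P(O,O^T)\|_2>(1+\epsilon)\|P(\mathsf u,\mathsf u^*)\|_2\big)\le e^{-\sqrt h}.
\]
\end{lemma}

\begin{lemma}\label{aux:be}
Let $\pi$ have density proportional to $e^{-V}$ on $SO(h)^L$ with the Frobenius metric. Suppose $V$ is smooth, its Hessian is at least $-h/8$, and $h\ge8$. Then $\|F-\ME_\pi F\|_{L^\nu(\pi)}\le C\sqrt{\nu/h}\,\||\nabla F|\|_{L^\nu(\pi)}$ for all smooth $F$ and all $\nu\ge2$.
\end{lemma}

\emph{Proof.} The Ricci curvature is $(h-2)/4$ \citep{meckes}. The criterion of \citet{be} gives a logarithmic Sobolev inequality with constant $O(1/h)$. The moment bound then follows from \citet{as}. \QEDA

\begin{lemma}\label{aux:hmt}
Let $S$ be symmetric of dimension between $2k$ and $n$, where $k\ge2$. Let $\Omega$ be standard Gaussian with $2k$ columns, let $q\ge\log n$, and let $Q$ be an orthonormal basis for the range of $S^{2q+1}\Omega$. Then $\|(I-QQ^T)S\|_2\le2\sigma_{k+1}(S)$ with probability $1-O(n^{-1/2})$.
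\end{lemma}

\emph{Proof.} By Theorems 9.2 and 10.6 of \citet{hmt}, $\ME\|(I-QQ^T)S\|_2^{2q+1}\le C\sqrt n\,\sigma_{k+1}(S)^{2q+1}$. Apply Markov's inequality, noting that $2^{2q+1}\ge n$. \QEDA

\begin{lemma}[Talagrand's inequality; see \citet{kr}]\label{aux:tal}
Let $z$ be a sum of independent centered random vectors of norm at most $b$, with $\|{\rm Cov}(z)\|_2\le v$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\big|\|z\|_2-\ME\|z\|_2\big|\le C\sqrt{(v+b\,\ME\|z\|_2)\,t}+Cbt .
\]
\end{lemma}

\end{document}
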